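# Non-Sparse PCA Is Sparse: Low-Dimensional Faces and the Complexity of Monotone PCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex cone constraints have been proposed as a substitute for sparsity in high-dimensional principal component analysis. We show that a convex cone cannot be small without being sparse. If the cone has statistical dimension $\delta$, then for every covariance matrix its faces of dimension at most $k$ capture a fraction $1-\delta/k$ of the optimal explained variance. This is sharp up to $1/k$. For polyhedral cones we deduce an approximation scheme and a risk bound that need no eigengap, warm start or spiked model. Conversely, the monotone cone in $\mathbb R^p$ contains a grouped sparse PCA problem of sparsity $\log p$. Under Gap-ETH, solving monotone PCA to relative error $\varepsilon$ therefore takes time $p^{\Theta(\varepsilon^{-1/2}\log p)}$, and under ETH no polynomial time algorithm achieves any constant factor. Over all Gaussian populations, the minimax relative excess risk is of order $1\wedge(\log p)/\sqrt n$.

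***Keywords—*** Principal component analysis; Convex cone; Monotone cone; Statistical dimension; Hardness of approximation.

## 1 Introduction

When variables outnumber observations, a principal component can be learned only under some structural assumption, most often sparsity. Yi and Neykov (2020) develop a non-sparse alternative, in which the component is restricted to a known convex cone $K$. Their errors are controlled by a cone-restricted operator norm. In the spiked model this norm is governed by the Gaussian width of the cone, which is essentially the square root of its statistical dimension $\delta$. Their leading example is the monotone cone, where $\delta\approx\log p$. They note that this cone has nets of polynomial size, so that under their assumptions polynomially many starting points suffice for projected power iteration.

Is the alternative really different from sparsity? A cone has its own notion of a sparse vector, namely a vector on a low-dimensional face. In the non-negative orthant such vectors have few nonzero entries, and in the monotone cone they have few jumps. We ask whether a cone can have small statistical dimension while its sparse vectors miss much of the variance that the whole cone explains.

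It cannot. For every closed convex cone and every positive semidefinite matrix, the faces of dimension at most $\lceil\delta/\varepsilon\rceil$ lose at most a fraction $\varepsilon$ of the optimum. For a cone with $N$ generators, this gives an algorithm with running time $N^{O(\delta/\varepsilon)}$ and a sample bound $O(\varepsilon^{-2}\delta\log(eN/\delta))$ for every covariance matrix.

The factor $\log N$ is the familiar cost of selecting a support, and the Gaussian width does not show it. We prove that the monotone cone must pay it once no model is assumed.

1. The time needed for relative error $\varepsilon$ is $\exp(\Theta(\varepsilon^{-1/2}\log^2p))$. The lower bound assumes Gap-ETH.
2. The best approximation factor in polynomial time is $(\log p)^{\Theta(1)}$. The lower bound assumes ETH.
3. The number of samples needed for relative error $\varepsilon$ is $\Theta(\varepsilon^{-2}\log^2p)$. This is unconditional.

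### 1.1 Related Work

Cone-constrained PCA was studied in spiked models by Deshpande et al. (2014), and for the orthant by Montanari and Richard (2016). Cai et al. (2021) give minimax rates under general constraints, and Wang et al. (2023) treat unions of subspaces. Yi and Neykov (2020) allow any positive semidefinite matrix, but require an eigengap and a leading population eigenvector inside the cone. We assume neither.

For worst-case inputs, Barbarino et al. (2025) prove that exact cone-constrained singular values are NP-hard to compute. They give an exhaustive search over supports and leave approximation open. Our algorithm is such a search, and what is new is the theorem that allows it to stop at small supports. Chan et al. (2016) study the approximability of sparse PCA. We borrow their column selection rule and their use of a rank-one term to hold weights near uniform. We know of no earlier approximation scheme or inapproximability result for monotone PCA.

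The closest geometric result is Maurey's approximate Carathéodory theorem (Pisier, 1981; see also Barman, 2015; Mirrokni et al., 2017; Tinarrage, 2026). It bounds sparsity through the $\ell_1$ norm of the coefficients. For the monotone cone it yields $O(\varepsilon^{-1}\log p)$ pieces. In general that $\ell_1$ norm is not bounded in terms of $\delta$, even for planar cones. A version of our face bound with an unspecified constant can be obtained by random slicing and the low $M^*$ estimate (Gordon, 1988). We use a different argument, which gives the sharp constant.

Wei et al. (2019) exploit the $\log p$ nearly orthogonal scales of the monotone cone. Our lower bounds also use the $p^{\Omega(1)}$ nearly parallel extreme rays inside each scale. We combine this with the quadratic form of a projection game (Dinur and Steurer, 2014), blocks of square-root size (Aaronson et al., 2014), and the second moment method for sparse spikes (Berthet and Rigollet, 2013).

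### 1.2 Organization

Section 2 fixes the problem and the notation. Section 3 states the sparsity theorem, and Section 4 derives algorithms and a risk bound from it. Section 5 contains the lower bounds and examples, and Section 6 lists what remains open. Proofs are in the appendices.

## 2 Notation and Preliminary

### 2.1 Problem Formulation

Let $K\ne\{0\}$ be a closed convex cone in $\mathbb R^p$, $p\ge2$. For a matrix $E$ and any cone $C$, convex or not, the cone-restricted operator norm is
$$\|E\|_C=\sup_{x,y\in C\cap\mathbb S^{p-1}}|x^\top Ey|.$$
If $A$ is positive semidefinite, Cauchy–Schwarz gives $\|A\|_C=\sup_{u\in C\cap\mathbb S^{p-1}}u^\top Au$. Following Yi and Neykov, we call a solution of
$$\max_{u\in K\cap\mathbb S^{p-1}}u^\top Au\tag{1}$$
an *idealized estimator*. To approximate $\|A\|_K$ within a factor $r$ means to output a number in $[\|A\|_K/r,\|A\|_K]$. Relative error $\varepsilon$ means $1/r=1-\varepsilon$.

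In the statistical problem, $A=n^{-1}\sum_iX_iX_i^\top$ with $X_i$ i.i.d. $\mathcal N(0,\Sigma)$. The only assumption on $\Sigma$ is $\|\Sigma\|_K>0$. The relative excess risk of $v\in K\cap\mathbb S^{p-1}$ is
$$R(v,\Sigma)=1-\frac{v^\top\Sigma v}{\|\Sigma\|_K}.$$

### 2.2 Notation

We write $\Pi_K$ for the Euclidean projection onto $K$, and $g$ for a standard Gaussian vector. The statistical dimension is $\delta=\delta(K)=\mathbb E\|\Pi_Kg\|^2$ (Amelunxen et al., 2014). Since $\|\Pi_Kg\|=\max\{\langle g,u\rangle:u\in K,\|u\|\le1\}$, it increases with $K$ and is at least $1/2$.

Let $K_k$ be the union of the faces of $K$ of dimension at most $k$. Every point of $K$ lies in the relative interior of the smallest face containing it. If $K$ is generated by finitely many vectors, each point of $K_k$ is a non-negative combination of at most $k$ linearly independent generators.

The letters $c,C$ and the symbols $\lesssim,\asymp$ involve universal constants unless stated otherwise. We write $\mathbf 1$ for the all-ones vector, $J$ for the all-ones matrix, and $\mathbf e$ with a subscript for a standard basis vector.

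### 2.3 The Monotone Cone

Let $M=\{v:v_1\le\dots\le v_p\}$. Then $\delta(M)=\sum_{j\le p}1/j$ (Amelunxen et al., 2014), and $M_k$ consists of the monotone vectors with at most $k$ constant pieces.

Put $f_0=\mathbf 1/\sqrt p$. For $j\in[p-1]$, let $f_j$ be the indicator of $\{j+1,\dots,p\}$, centered and scaled to unit length. These $p$ vectors form a basis, and $M=\mathbb Rf_0\oplus\operatorname{cone}(f_1,\dots,f_{p-1})$ is an orthogonal sum. For $i\le j$ the centered indicators have inner product $i(p-j)/p$. Hence
$$\langle f_i,f_j\rangle=e^{-|t(i)-t(j)|},\qquad t(x)=\tfrac12\log\frac{x}{p-x},\qquad i,j\in[p-1].\tag{2}$$

**Lemma 2.1 (Clusters of Extreme Rays).** Let $p\ge16$ and $h>0$. Let $k\le(\log p)/(4h)$ and $q\le p^{1/8}$ be positive integers, and suppose that $\tau:=2q/\sqrt p<h$. Then there are distinct vectors $f_{i\sigma}$, $i\in[k]$, $\sigma\in[q]$, among $f_1,\dots,f_{p-1}$ such that
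$$e^{-\tau}\Gamma_{ii'}\le\langle f_{i\sigma},f_{i'\sigma'}\rangle\le e^{\tau}\Gamma_{ii'}\quad\text{for all }i,i',\sigma,\sigma',\tag{3}$$
where $\Gamma_{ii'}=e^{-h|i-i'|}$. The eigenvalues of $\Gamma$ lie in $[\tanh(h/2),\coth(h/2)]$.

## 3 Sparsity of the Idealized Problem

Our first result holds for all matrices. It therefore applies both to the objective of (1) and to the noise norm in the error bounds of Yi and Neykov.

**Theorem 3.1 (Low-Dimensional Faces Suffice).** For every closed convex cone $K\neq\{0\}$, every integer $k>\delta$ and every $p\times p$ matrix $E$,
$$\|E\|_{K_k}\ \ge\ \frac{k-\delta}{k-1/2}\,\|E\|_K\ \ge\ \Big(1-\frac\delta k\Big)\|E\|_K.$$

The idea is as follows. Suppose no face of dimension at most $k$ comes within angle $\theta$ of some $v\in K$. Cut $K$ down to the circular cone of that angle around $v$. The new boundary is curved in many directions, which forces a large Laplacian of the squared support function. Gaussian integration by parts turns this into $\delta\ge k\sin^2\theta$.

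**Proposition 3.1 (Sharpness and Converse).**

(a) For every $k\ge1$ and $\delta\in(1/2,k)$, there are a cone of statistical dimension $\delta$ and a positive semidefinite $A$ with $\|A\|_K=1$ and $\|A\|_{K_k}\le1-(\delta-1)/k$.

(b) Suppose $K$ has $N$ generators, $k\le N$, and $\|E\|_{K_k}\ge\frac12\|E\|_K$ for all $E$. Then $\delta\lesssim k\log(eN/k)$.

Thus, for a polyhedral cone, the statistical dimension and the sparsity needed to explain half the optimal variance agree up to a logarithmic factor. For the monotone cone the dependence on the accuracy improves.

**Proposition 3.2 (Few Pieces Suffice).** If $\varepsilon\in(0,1)$ and $k\ge C\varepsilon^{-1/2}\log p$, then $\|E\|_{M_k}\ge(1-\varepsilon)\|E\|_M$ for every $E$.

## 4 Sparse Face Search

In this section $K$ is generated by $N$ given vectors. For the monotone cone $N=p+1$.

### 4.1 Algorithm

> **Algorithm 1: Sparse Face Search**
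>
> **Input:** a positive semidefinite matrix $A$, the generators of $K$, an integer $k$.
>
> 1. For each nonempty set $S$ of at most $k$ linearly independent generators, compute a unit leading eigenvector $u_S$ of the compression of $A$ to $\operatorname{span}(S)$.
> 2. Keep those vectors $\pm u_S$ that lie in $\operatorname{cone}(S)$.
>
> **Output:** the kept vector $v$ with the largest $v^\top Av$.

### 4.2 Time Complexity

We count an eigendecomposition as a polynomial time operation.

**Theorem 4.1 (Approximation Scheme).** Let $\varepsilon\in(0,1)$. With $k=\lceil\delta/\varepsilon\rceil$, Algorithm 1 returns a unit vector $v\in K$ with $v^\top Av\ge(1-\varepsilon)\|A\|_K$, in time $(N+1)^k\operatorname{poly}(p)$. For $K=M$ the same guarantee holds with $k=\lceil C\varepsilon^{-1/2}\log p\rceil$, in time $\exp(O(\varepsilon^{-1/2}\log^2p))$.

In polynomial time we obtain a weaker guarantee.

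**Proposition 4.1 (Polynomial Time Approximation).** For positive semidefinite $A$, one can find in polynomial time a unit vector $v\in M$ with $v^\top Av\gtrsim\|A\|_M/\sqrt{\log p}$.

### 4.3 Upper Bound

**Theorem 4.2 (Risk under an Arbitrary Covariance).** Let $d_K=\delta\log(eN/\delta)$. For every $\Sigma$,
$$\mathbb E\|A-\Sigma\|_K\lesssim\|\Sigma\|_K\Big(\sqrt{\frac{d_K}{n}}+\frac{d_K}{n}\Big).$$
Consequently the idealized estimator $\hat v$ satisfies $\mathbb ER(\hat v,\Sigma)\lesssim1\wedge\sqrt{d_K/n}$.

The standard width argument (Vershynin, 2018, Theorem 9.1.1) gives this bound with $\delta$ in place of $d_K$ and $\|\Sigma\|_{op}$ in place of $\|\Sigma\|_K$. The two norms coincide when the leading eigenvector of $\Sigma$ is in $K$. Otherwise the variance in directions outside the cone can be much larger, and Theorem 4.2 does not depend on it.

## 5 Limits of Cone Constrained Eigenvector Estimation

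### 5.1 Sparse PCA inside a Cone

Given vectors $b_{i\sigma}$, $i\in[k]$, $\sigma\in[q]$, consider the problem of selecting one vector from each of the $k$ groups and weighting the selections:
$$\Lambda=\max_{\omega\in[q]^k}\ \max_{\alpha\in\mathbb R^k_+\setminus\{0\}}\frac{\|\sum_i\alpha_ib_{i\omega_i}\|^2}{\alpha^\top\Gamma\alpha}.\tag{4}$$
For $\Gamma=I$ this is non-negative sparse PCA with one variable per group.

**Lemma 5.1 (Embedding).** Let $K$ be the orthogonal sum of a subspace $V$ and a cone generated by linearly independent vectors with non-negative inner products. Suppose that $kq$ of these generators satisfy (3), for a positive definite $\Gamma$ with non-negative entries. Define a linear map $B$ by $Bf_{i\sigma}=b_{i\sigma}$, with $B=0$ on the other generators, on $V$ and on $K^\perp$. Then
$$e^{-\tau}\Lambda\le\|B^\top B\|_K\le e^\tau\Lambda.$$

By Lemma 2.1, the monotone cone contains every instance of (4) with $k\asymp\log p$ groups of size $p^{1/8}$ and a well-conditioned $\Gamma$.

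### 5.2 Computational Lower Bounds

The Exponential Time Hypothesis (ETH) states that 3-SAT with $n_0$ variables and $O(n_0)$ clauses needs time $2^{\Omega(n_0)}$ (Impagliazzo et al., 2001). Gap-ETH states the same for distinguishing satisfiable formulas from those in which every assignment violates some fixed fraction of the clauses (Dinur, 2016; Manurangsi and Raghavendra, 2017). All input matrices below are positive semidefinite.

**Theorem 5.1 (Optimality of the Running Time).** Assume Gap-ETH. There are $c,C,\varepsilon_0>0$ such that the following hold for every fixed $\varepsilon\in(0,\varepsilon_0)$.

(a) No algorithm computes $\|A\|_M$ to relative error $\varepsilon$ in time $O(\exp(c\,\varepsilon^{-1/2}\log^2p))$.

(b) For each fixed integer $d\ge1$, no algorithm computes $\|A\|_K$ to relative error $\varepsilon$ in time $O(N^{cd/(\varepsilon\log(1/\varepsilon))})$ for all cones with $N$ generators, $p\le3N$ and $\delta\le Cd$.

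So the exponent in Theorem 4.1 is optimal for the monotone cone in both $p$ and $\varepsilon$. For general cones it is optimal up to a factor $\log(1/\varepsilon)$. The next result shows that even a crude approximation costs nearly as much.

**Theorem 5.2 (No Constant Factor).** Assume ETH. For every $\beta\in(0,1)$ there is $c_\beta>0$ such that no algorithm running in time $\exp((\log p)^{2-\beta})$ approximates $\|A\|_M$ within a factor $(\log p)^{c_\beta}$. Nor can such an algorithm always return a vector within distance $1/2$, up to sign, of an idealized estimator.

### 5.3 Statistical Lower Bound

**Theorem 5.3 (Minimax Risk for the Monotone Cone).** For all $n\ge1$ and all $p$ larger than a universal constant,
$$\inf_{\hat v\in M\cap\mathbb S^{p-1}}\ \sup_\Sigma\ \mathbb ER(\hat v,\Sigma)\ \asymp\ 1\wedge\frac{\log p}{\sqrt n}.$$
The idealized estimator attains this rate.

### 5.4 Examples

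**Non-negative orthant.** Here $\delta=p/2$ and $N=p$, so $d_K\asymp\delta$ and an arbitrary covariance costs nothing extra. The positive or the negative part of the leading eigenvector solves (1) within a factor $2$.

**Subspace.** If $K$ is a subspace of dimension $s$, then $\delta=s$ and $K_k$ is empty for $k<s$. The threshold $\delta$ in Theorem 3.1 is therefore necessary. The cone has $s+1$ generators, and Theorem 4.2 gives the classical rate $\sqrt{s/n}$.

**Monotone cone.** If the leading eigenvector of $\Sigma$ is monotone, $O(\varepsilon^{-2}\log p)$ samples give relative error $\varepsilon$. Without that assumption, $\Theta(\varepsilon^{-2}\log^2p)$ are necessary and sufficient. Under ETH the monotone cone is also harder to approximate over than the orthant, although its statistical dimension is exponentially smaller.

## 6 Discussions

The statistical dimension of a convex cone bounds a sparsity level. For a polyhedral cone, that sparsity multiplied by the logarithm of the number of generators controls both the sample size and the logarithm of the running time when no model is assumed. Our lower bounds do not conflict with Yi and Neykov (2020). They show that an assumption such as theirs, a gapped leading eigenvector inside the cone, is needed for the logarithmic sample size and the polynomial running time.

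Two gaps remain. The best polynomial time factor for monotone PCA lies between $(\log p)^c$ and $O(\sqrt{\log p})$, and we have not determined the exponent. We also do not know whether the factor $\log(1/\varepsilon)$ in Theorem 5.1(b) can be removed.

## Appendix A. Proof of Theorem 3.1 and Propositions 3.1 and 3.2

**Lemma A.1.** Let $D\subset\mathbb R^d$ be closed and convex with $0\in D$, and let $r>0$, $k\ge1$. Suppose that for each $z\in D$ with $\|z\|\le r$ there is a $k$-dimensional subspace $L_z$ such that $z+y\in D$ for all small $y\in L_z$. Put
$$\psi(g)=\max\{\langle g,z\rangle:z\in D,\ \|z\|\le r\}.$$
Then the maximizer almost surely has norm $r$, and $\mathbb E\psi(g)^2\ge kr^2$.

*Proof.* Both $\psi\ge0$ and $H=\psi^2$ are convex. For almost every $g$, the function $\psi$ is differentiable, so the maximizer $z$ is unique, and $H$ has a second order expansion by Alexandrov's theorem. Fix such a $g$. A unique maximizer is an extreme point of the feasible set, so $\|z\|=r$. Also $\psi(g)>0$, since $0$ is not a maximizer.

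Choose orthonormal $y_1,\dots,y_{k-1}\in L_z\cap z^\perp$, and let $y$ be one of them. For small $s$, the point
$$z_s=\frac{r(z+sy)}{\sqrt{r^2+s^2}}$$
has norm $r$, and it lies in $D$ because $0\in D$. Optimality of $s=0$ gives $\langle g,y\rangle=0$. Taking $s=tr^2/\psi(g)$, we get for small $t$
$$\psi(g+ty)\ge\langle g+ty,z_s\rangle=\sqrt{\psi(g)^2+t^2r^2}.$$
For $y_k=z/r$ we have $\psi(g+ty_k)\ge\psi(g)+tr$. So in each of the $k$ orthonormal directions,
$$H(g+ty_j)+H(g-ty_j)-2H(g)\ge2t^2r^2\quad\text{for small }t.$$
Since the Hessian is positive semidefinite, $\operatorname{tr}\nabla^2H(g)\ge2kr^2$.

Second differences of $H$ are non-negative, so Fatou's lemma gives
$$2kr^2\le\lim_{t\to0}\sum_{j=1}^d\frac{\mathbb E[H(g+t\mathbf e_j)+H(g-t\mathbf e_j)-2H(g)]}{t^2}=\mathbb E[(\|g\|^2-d)H(g)].$$
The right side is the derivative of $\mathbb EH(\sigma g)=\sigma^2\mathbb EH(g)$ at $\sigma=1$, which is $2\mathbb EH(g)$. ∎

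**Lemma A.2.** Let $\rho>0$. Suppose that for each unit $v\in K$, the smallest face $F$ containing $v$ satisfies $\sup\{\langle u,v\rangle:u\in F\cap K_k\cap\mathbb S^{p-1}\}\ge\rho$. Then $\|E\|_{K_k}\ge\rho^2\|E\|_K$ for every $E$.

*Proof.* Let $a$ satisfy $\Pi_Ka\ne0$, and take $v=\Pi_Ka/\|\Pi_Ka\|$. By Moreau's decomposition, $K\cap(a-\Pi_Ka)^\perp$ is a face containing $v$, so it contains $F$. Thus $\langle a,u\rangle=\langle\Pi_Ka,u\rangle$ on $F$, and
$$\sup_{u\in K_k\cap\mathbb S^{p-1}}\langle a,u\rangle\ge\rho\|\Pi_Ka\|=\rho\max_{x\in K\cap\mathbb S^{p-1}}\langle a,x\rangle.$$
Given unit $x,y\in K$ with $x^\top Ey\ne0$, apply this to $a=\pm Ey$ to replace $x$ by some $u\in K_k$. Then apply it to $a=\pm E^\top u$ to replace $y$. Each step loses at most a factor $\rho$ in the supremum. ∎

**Proof of Theorem 3.1.** Fix $v$ and $F$ as in Lemma A.2. Let $\theta\in(0,\pi/2)$, and suppose that no unit $u\in F\cap K_k$ has $\langle u,v\rangle\ge\cos\theta$. Put $D=\{z\perp v:v+z\in F\}$ and $r=\tan\theta$.

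If $z\in D$ and $\|z\|\le r$, then $v+z$ makes an angle at most $\theta$ with $v$. It therefore lies in the relative interior of a face of $F$ of dimension at least $k+1$. The span of that face meets $v^\perp$ in dimension at least $k$, so Lemma A.1 applies in $v^\perp$.

Write $g=g_0v+g'$ with $g'\perp v$. Testing against $\cos\theta\,(v+z)$, where $z$ is the maximizer for $g'$, gives $\|\Pi_Kg\|\ge\cos\theta\,(g_0+\psi(g'))_+$. For any $a\ge0$,
$$\mathbb E(g_0+a)_+^2=1+a^2-\mathbb E(g_0+a)_-^2\ge a^2+\tfrac12.$$
Hence
$$\delta\ge\cos^2\theta\,\big(k\tan^2\theta+\tfrac12\big)=k-\big(k-\tfrac12\big)\cos^2\theta.$$
So the supposition fails whenever $\cos^2\theta<(k-\delta)/(k-\frac12)$. Lemma A.2 now applies with $\rho^2=(k-\delta)/(k-\frac12)$. ∎

**Proof of Proposition 3.1.** (a) Let $K\subset\mathbb R^{k+1}$ be the circular cone with unit axis $v$ and half-angle $\theta$, and let $A=vv^\top$. Then $K_k$ is the boundary of $K$, so $\|A\|_K=1$ and $\|A\|_{K_k}=\cos^2\theta$.

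For $g\notin K$ we have $\|\Pi_Kg\|=(g_0\cos\theta+\|g'\|\sin\theta)_+$. For $g\in K$,
$$\|g\|^2=(g_0\cos\theta+\|g'\|\sin\theta)^2+(g_0\sin\theta-\|g'\|\cos\theta)^2,$$
and the last term is at most $g_0^2\sin^2\theta$. Taking expectations gives $\delta\le k\sin^2\theta+1$, that is, $\cos^2\theta\le1-(\delta-1)/k$. As $\theta$ runs over $(0,\pi/2)$, the value $\delta$ runs continuously from $1/2$ to $k+1/2$.

(b) Take $E=gg^\top$. Then $\|\Pi_Kg\|^2\le\|E\|_K\le2\max_S\|P_Sg\|^2$, where $P_S$ projects onto the span of a set $S$ of $k$ generators. There are at most $(eN/k)^k$ such sets. The chi-squared tail bound and a union bound finish the proof. ∎

**Proof of Proposition 3.2.** Let $\eta=\sqrt\varepsilon$. If $\eta<1/p$, then $k\ge p$ and $M_k=M$. Otherwise take a unit $v\in M$ and put $a=\eta/\sqrt{2p}$. Form $u$ by setting entries with $|v_i|<a$ to zero, and rounding the others toward zero onto the grid $\pm a(1+\eta/2)^j$, $j\ge0$.

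The rounding map is nondecreasing. So $u$ is monotone and is constant wherever $v$ is, which places it in the smallest face containing $v$. It takes $O(\eta^{-1}\log p)$ values, and $\|u-v\|^2\le pa^2+\eta^2/4\le\eta^2$. Thus $\langle u,v\rangle/\|u\|\ge\sqrt{1-\varepsilon}$, and Lemma A.2 applies. ∎

## Appendix B. Proof of Theorems 4.1 and 4.2 and Proposition 4.1

**Proof of Theorem 4.1.** Let $v$ maximize $u^\top Au$ over the unit vectors in all the cones $\operatorname{cone}(S)$ examined, and choose $(v,S)$ with $|S|$ minimal. These cones cover $K_k$, so $v^\top Av\ge\|A\|_{K_k}$.

All coefficients of $v$ are positive. Hence $v$ is a local maximum of the Rayleigh quotient on $\operatorname{span}(S)$, and so it is a leading eigenvector of the compression. The leading eigenvalue is simple. Otherwise we could move from $v$ along an orthogonal direction in the eigenspace until a coefficient vanishes, contradicting minimality. Thus $v=\pm u_S$, and the algorithm keeps it.

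There are at most $(N+1)^k$ sets $S$. Theorem 3.1 and Proposition 3.2 give the two guarantees. ∎

**Proof of Proposition 4.1.** Group $f_1,\dots,f_{p-1}$ by the value of $\lfloor t(j)\rfloor$, and add the group $\{f_0,-f_0\}$. There are $\ell\le\log p+3$ groups. A *selection* takes one vector from each group. Associate to it the positive semidefinite $\ell\times\ell$ matrix $H=(f^\top Af')$.

Write an optimizer of (1) as a non-negative combination of generators, using only one of $\pm f_0$. Let $\alpha_i$ be the total weight in group $i$. By (2), $1\ge\|\alpha\|^2/e$. The optimizer is a convex combination of selections weighted by $\alpha$, so by convexity some selection has $\|H\|_{op}\ge\|A\|_M/e$. One of its columns has norm at least $\|A\|_M/(e\sqrt\ell)$.

For each generator $f$, form the selection that contains $f$ and maximizes $|f^\top Af'|$ in every other group. One of these $p+1$ selections has $\|H\|_{op}\ge\|A\|_M/(e\sqrt\ell)$. By the triangle inequality for $\|H^{1/2}\cdot\|$, the positive or the negative part $y\neq0$ of its leading eigenvector satisfies $y^\top Hy\ge\frac12\|H\|_{op}\|y\|^2$.

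By (2), the Gram matrix of any selection has row sums below $5$. So the combination with weights $y$ lies in $M$ and has Rayleigh quotient at least $\|A\|_M/(10e\sqrt\ell)$. ∎

**Proof of Theorem 4.2.** Let $k=\lceil2\delta\rceil$, so that $\|A-\Sigma\|_K\le2\|A-\Sigma\|_{K_k}$. Write $A=\Sigma^{1/2}W\Sigma^{1/2}$, where $W$ is the sample covariance matrix of $n$ standard Gaussian vectors.

For unit $x,y\in K_k$, the vectors $\Sigma^{1/2}x$ and $\Sigma^{1/2}y$ have squared norm at most $\|\Sigma\|_K$. They lie in a subspace $\Sigma^{1/2}\operatorname{span}(S\cup S')$, where $S,S'$ are sets of $k\wedge N$ generators. Hence
$$\|A-\Sigma\|_K\le2\|\Sigma\|_K\max_P\|P(W-I)P\|_{op},$$
where $P$ ranges over $\exp(O(d_K))$ fixed orthogonal projections of rank at most $2k$.

Each norm in the maximum is at most $C(\sqrt{(k+s)/n}+(k+s)/n)$ with probability at least $1-2e^{-s}$ (Vershynin, 2018, Theorem 4.6.1). A union bound and integration over $s$ prove the first claim. The second follows from $R(\hat v,\Sigma)\le1\wedge\big(2\|A-\Sigma\|_K/\|\Sigma\|_K\big)$. ∎

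## Appendix C. Proof of Lemmas 2.1 and 5.1

**Proof of Lemma 2.1.** For $i\in[k]$, the solution of $t(x_i)=-ih$ is $x_i=p/(1+e^{2ih})\in[\sqrt p/2,p/2]$. Let cluster $i$ consist of the $q$ consecutive indices starting at $\lceil x_i\rceil$.

On $[\sqrt p/2,3p/4]$ we have $0<t'(x)=p/(2x(p-x))\le2/\sqrt p$. So $t(j)\in[-ih,-ih+\tau]$ throughout cluster $i$. The clusters are disjoint because $\tau<h$, and (3) follows from (2).

Finally, $\Gamma$ is a Toeplitz matrix with symbol $(1-e^{-2h})/(1-2e^{-h}\cos\phi+e^{-2h})$. The range of this symbol is $[\tanh(h/2),\coth(h/2)]$. ∎

**Proof of Lemma 5.1.** For the lower bound, take $v=\sum_i\alpha_if_{i\omega_i}$, which has $\|v\|^2\le e^\tau\alpha^\top\Gamma\alpha$.

For the upper bound, let $v\in K$ have coefficients $c_{i\sigma}\ge0$ on the chosen generators, and put $\alpha_i=\sum_\sigma c_{i\sigma}$. Dropping the other generators and the component in $V$ cannot increase the norm, so $\|v\|^2\ge e^{-\tau}\alpha^\top\Gamma\alpha$. Draw the $\omega_i$ independently with probabilities $c_{i\sigma}/\alpha_i$, arbitrarily if $\alpha_i=0$. Then $Bv=\mathbb E\sum_i\alpha_ib_{i\omega_i}$, and Jensen's inequality gives $\|Bv\|^2\le\Lambda\,\alpha^\top\Gamma\alpha$. ∎

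In the reductions below, the entries of $B$ can be computed to any inverse polynomial accuracy in time $\operatorname{poly}(p)$. Rounding $B$ to $B'$ changes $\|B^\top B\|_K^{1/2}$ by at most $\|B-B'\|_{op}$, so we ignore rounding.

## Appendix D. Proof of Theorem 5.1

We use a standard consequence of Gap-ETH and the linear-size reductions of Papadimitriou and Yannakakis (1991). There are $d_0,c_0,\eta_0>0$ such that the maximum cut of an $n_0$-vertex graph of degree at most $d_0$ cannot be estimated within $\eta_0n_0$ in time $O(2^{c_0n_0})$.

**1. Encoding a graph.** Pad the graph with isolated vertices to size $km$, and split the vertices into $k$ blocks of size $m$. Let $Q$ be the Laplacian divided by $2d_0$, so that $0\preceq Q\preceq I$. Put
$$\mathrm{OPT}=\max_{x\in\{\pm1\}^{km}}\frac{x^\top Qx}{km}=\frac{2\,\mathrm{maxcut}}{d_0km}\in[0,1].$$

Suppose $\Gamma\succeq aI$ with $a>0$. Put $Z=\mathbf 1^\top\Gamma\mathbf 1$ and $\gamma=ak/Z\le1$, and fix $\kappa\in(0,1/2]$. Identify $[q]$ with $\{\pm1\}^m$. Let $\sigma^{(i)}\in\mathbb R^{km}$ equal $\sigma$ on block $i$ and zero elsewhere. Define
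$$b_{i\sigma}=\Big(\frac{(\Gamma\mathbf 1)_i}{\sqrt Z},\ \sqrt{\frac{\kappa a}{m}}\,Q^{1/2}\sigma^{(i)}\Big).$$
We claim that
$$1+\kappa\gamma\,\mathrm{OPT}\le\Lambda\le1+\frac{\kappa\gamma\,\mathrm{OPT}}{1-\kappa}.\tag{5}$$

The choice $\alpha=\mathbf 1$ gives the lower bound. For the upper bound, write $\alpha=s\mathbf 1+y$ with $y^\top\Gamma\mathbf 1=0$. The denominator in (4) is at least $s^2Z+a\|y\|^2$. The numerator is at most
$$s^2Z+\kappa a\big(|s|\sqrt{k\,\mathrm{OPT}}+\|y\|\big)^2\le s^2Z+\frac{\kappa ak\,\mathrm{OPT}}{1-\kappa}s^2+a\|y\|^2,$$
where we used $(u+u')^2\le u^2/(1-\kappa)+u'^2/\kappa$. This proves (5).

Suppose $\hat\lambda$ equals $\|B^\top B\|_K$ up to relative error $\varepsilon$, and $\tau\le\varepsilon$. Since $\Lambda\le2$, Lemma 5.1 and (5) give
$$\Big|\frac{\hat\lambda-1}{\kappa\gamma}-\mathrm{OPT}\Big|\le2\kappa+\frac{8\varepsilon}{\kappa\gamma}.$$
Choose $\kappa$ small and then $C_1$ large, both depending only on $d_0$ and $\eta_0$. Whenever $\gamma\ge C_1\varepsilon$ and $km\le2n_0$, the number $\hat\lambda$ then determines the maximum cut within $\eta_0n_0$.

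**2. Part (a).** Apply Lemma 2.1 with $q=2^m$, $p=q^8$, $h=C_2\sqrt\varepsilon$ and $k=\lfloor(\log p)/(4h)\rfloor$. With $a=\tanh(h/2)$ we have $\gamma\ge\tanh^2(h/2)\ge C_1\varepsilon$, for a suitable $C_2$ and all small $\varepsilon$.

Take the least $m$ with $km\ge n_0$. As $n_0\to\infty$ we have $\tau\to0$, $km\sim n_0$ and $\varepsilon^{-1/2}\log^2p\asymp n_0$. The reduction takes time $\operatorname{poly}(p)=2^{o(n_0)}$. An algorithm as in (a) would take time $\exp(O(cn_0))$, which is impossible for small $c$.

**3. Part (b).** Let $\ell\ge2$, $k=d\ell$ and $q=2^m$. Split $[k]$ into $d$ classes of size $\ell$, and let $\bar i$ be the class of $i$. Using distinct coordinates for classes, indices and pairs, set
$$f_{i\sigma}=\mathbf e_{\bar i}+s_0\mathbf e_i+q^{-1}\mathbf e_{i\sigma},\qquad s_0=1/\lceil\sqrt{\log\ell}\,\rceil.$$
These $N=kq$ vectors are linearly independent and lie in dimension at most $3N$. They satisfy (3) with $\Gamma=I_d\otimes J_\ell+s_0^2I$ and $\tau=q^{-2}$.

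The cone they generate is an orthogonal sum of $d$ cones. In each summand, the coefficients of a unit vector sum to at most $1$. So each summand has statistical dimension at most
$$\mathbb E\big(|g_{\bar i}|+s_0\max_i|g_i|+q^{-1}\max_{i,\sigma}|g_{i\sigma}|\big)^2\le C$$
for large $q$, where the maxima are over that class. Thus $\delta\le Cd$.

Here $a=s_0^2$ and $\gamma\asymp1/(\ell\log\ell)$, so we can take $\ell\asymp1/(\varepsilon\log(1/\varepsilon))$ with $\gamma\ge C_1\varepsilon$. Take $m=\lceil n_0/k\rceil$, so that $\log_2N\sim n_0/k$. The reduction takes time $N^{O(1)}\le2^{c_0n_0/2}$ once $\varepsilon$ is small. An algorithm as in (b) would take time $2^{O(cn_0)}$, again impossible for small $c$. ∎

## Appendix E. Proof of Theorem 5.2

A projection game consists of a bipartite multigraph, two alphabets, and for each edge $e$ a map $\pi_e$ from left labels to right labels. Its value is the largest fraction of edges $e=(a,b)$ on which a labeling satisfies $\pi_e(\text{label of }a)=\text{label of }b$.

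**Theorem E.1 (Moshkovitz and Raz, 2010).** There is a constant $C$ such that the following holds for every sufficiently small fixed $\xi>0$, with $s=n_0^{-\xi}$. A 3-CNF formula of size $n_0$ can be reduced to a projection game with at most $n_0^{1+o(1)}s^{-C}$ edges and alphabets of size at most $\exp(s^{-C})$, in time polynomial in these sizes. The value is $1$ if the formula is satisfiable, and at most $s$ otherwise.

Let $L$ be the number of edges. By taking disjoint copies we may assume $L\ge n_0$.

**1. From the game to vectors.** Let $d_a,d_b$ denote degrees, and let $m_{ab}$ be the number of edges between $a$ and $b$. For an edge $e$ with left endpoint $a$, and a left label $x$, define the non-negative vector
$$z_{e,x}=\frac1{d_a}\sum_{e'=(a,b)}\frac{\mathbf e_{(b,\pi_{e'}(x))}}{\sqrt{d_b}}.$$
For edges $e,e'$ with left endpoints $a,a'$,
$$0\le\langle z_{e,x},z_{e',x'}\rangle\le W_{ee'}:=\frac1{d_ad_{a'}}\sum_b\frac{m_{ab}m_{a'b}}{d_b}.$$
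The matrix $W$ is symmetric, and its rows sum to $1$.

Give each edge a left label $x_e$, and put $\Phi=\|\sum_ez_{e,x_e}\|^2$. By convexity, $\Phi$ is maximized when edges with the same left endpoint have the same label. In that case $\Phi=\sum_{b,y}n_{by}^2/d_b$, where $n_{by}$ counts the edges at $b$ whose label projects to $y$.

In the satisfiable case some labeling therefore has $\Phi=L$. In the unsatisfiable case the maximum of $\Phi$ is at most $\sum_b\max_yn_{by}\le sL$. In that case the numbers $\zeta_e=\max_x\|z_{e,x}\|^2\le1$ also satisfy $\sum_e\zeta_e\le sL$, because all inner products are non-negative.

**2. Forming groups.** Let $k$ be a power of two with $sL/4<k^2\le sL$. Draw a map $\chi$ from the edges to $[k]$ from a uniform 4-wise independent family of size $\operatorname{poly}(L)$. Put
$$U_{ij}=\frac kL\sum_{e\ne e'}W_{ee'}1\{\chi(e)=i,\chi(e')=j\},\qquad D_i=\frac kL\sum_{\chi(e)=i}\zeta_e.$$
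Then $\mathbb EU_{ij}\le1/k$, $\mathbb ED_i=L^{-1}\sum_e\zeta_e$ and $\operatorname{Var}D_i\le k/L$.

In $\operatorname{Var}U_{ij}$, disjoint pairs of edges contribute nothing. Pairs sharing exactly one edge have total weight at most $4L$ and joint probability at most $k^{-3}$. Pairs sharing both edges have total weight at most $2L$ and joint probability at most $k^{-2}$. Hence $\operatorname{Var}U_{ij}\le6/L$.

The variances of all the $U_{ij}$ and $D_i$ therefore sum to at most $7s$. By Chebyshev's inequality, some group has more than $2L/k$ edges with probability at most $k^2/L\le s$. By Markov's inequality, for $s<1/2$ some $\chi$ has all groups of size at most $2L/k$ and satisfies
$$\|U-\mathbb EU\|_F^2+\|D-\mathbb ED\|^2\le14s.$$
We find such a $\chi$ by enumeration.

**3. The gap.** Index the labelings of the edges in group $i$ by $\sigma\in[q]$, with repetitions if needed, and set
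$$b_{i\sigma}=\sqrt{k/L}\sum_{\chi(e)=i}z_{e,\sigma_e}.$$
Take $\Gamma$ from Lemma 2.1 with $h=1$. In the satisfiable case, $\alpha=\mathbf 1$ gives $\Lambda\ge\tanh(1/2)>0.4$.

In the unsatisfiable case, fix $\omega$ and split the Gram matrix of the vectors $b_{i\omega_i}$ into two parts. The terms with $e=e'$ form a diagonal matrix with entries at most $D_i\le s+\sqrt{14s}$. The remaining terms form a matrix $Y$ with $0\le Y_{ij}\le U_{ij}$ and $\sum_{ij}Y_{ij}\le sk$. Truncating entrywise,
$$\|Y\|_F\le\|Y\wedge k^{-1}\|_F+\|(Y-k^{-1})_+\|_F\le\sqrt s+\sqrt{14s}.$$
Since $\alpha^\top\Gamma\alpha\ge\|\alpha\|^2$ for $\alpha\ge0$, we conclude that $\Lambda\le10\sqrt s$.

**4. Sizes.** We have $k\le\sqrt L$ and $\log q\le4\sqrt{L/s}\,s^{-C}$. Both are at most $n_0^{1/2+C'\xi}$ for large $n_0$. So Lemmas 2.1 and 5.1 apply with $\log p\asymp n_0^{1/2+C'\xi}$, and they produce $A=B^\top B$ in time $\operatorname{poly}(p)$.

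Choose $\xi$ so small that $(\frac12+C'\xi)(2-\beta)<1$. The values of $\|A\|_M$ in the two cases differ by a factor $\Omega(n_0^{\xi/2})$, which exceeds $(\log p)^{\xi/2}$ for large $n_0$. An algorithm as in the theorem, with $c_\beta=\xi/2$, would thus decide 3-SAT in time $2^{o(n_0)}$.

For the last assertion, replace $A$ by $A+\frac14f_0f_0^\top$ and recall that $Af_0=0$. In the satisfiable case every idealized estimator is orthogonal to $f_0$. In the unsatisfiable case the idealized estimators are $\pm f_0$. These alternatives are at distance $\sqrt2$, so a vector within distance $1/2$ distinguishes them. ∎

## Appendix F. Proof of Theorem 5.3

The upper bound is Theorem 4.2, since $d_M\asymp\log^2p$. We prove the lower bound.

**1. The distributions.** Apply Lemma 2.1 with $h=3$, $k=\lfloor(\log p)/12\rfloor$ and $q=\lfloor p^{1/8}\rfloor$. The eigenvalues of $\Gamma$ lie in $[0.9,1.2]$. By (3), the Gram matrix of the vectors $f_{i\sigma}$ is $G=\Gamma\otimes J_q+\Delta$, with $\|\Delta\|_{op}=O(q\tau)=O(q^{-2})$. Put
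$$S_0=G-\tfrac12I_k\otimes(J_q-I_q)=\tfrac12I+(\Gamma-\tfrac12I_k)\otimes J_q+\Delta.$$
For large $p$ this matrix is positive definite. Inverting $S_0-\Delta$ separately on the range of $I_k\otimes J_q$ and on its orthogonal complement gives, in operator norm,
$$S_0^{-1}=2I-\tfrac2qI_k\otimes J_q+O(1/q).\tag{6}$$

For $\omega\in[q]^k$, let $x_\omega=k^{-1/2}\sum_i\mathbf e_{i\omega_i}$ and $S_\omega=S_0+\theta x_\omega x_\omega^\top$, where
$$\theta=\frac15\wedge\sqrt{\frac{k\log q}{16n}}\ \asymp\ 1\wedge\frac{\log p}{\sqrt n}.$$
Let $T$ map a vector to its coefficients on the $f_{i\sigma}$, in the basis $f_0,\dots,f_{p-1}$. For $*\in\{0\}\cup[q]^k$ define
$$\Sigma_*=T^\top S_*T+(1+\theta/4)f_0f_0^\top.$$

**2. Reduction to testing.** Write a unit $v\in M$ as $af_0+u$ with $u\perp f_0$, and put $y=Tu\ge0$. All inner products in (2) are non-negative, so
$$\max(y^\top S_0y,\|y\|^2)\le y^\top Gy\le\|u\|^2=1-a^2.$$
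It follows that $\|\Sigma_0\|_M=1+\theta/4$ and $\|\Sigma_\omega\|_M\le1+\theta$.

Moreover $x_\omega^\top S_0x_\omega=x_\omega^\top Gx_\omega\le2$. So the direction $\sum_if_{i\omega_i}$, which is orthogonal to $f_0$, has Rayleigh quotient at least $1+\theta/2$ under $\Sigma_\omega$. Since $v^\top\Sigma_*v=(1+\theta/4)a^2+y^\top S_*y$, we obtain
$$R(v,\Sigma_0)\ge\frac\theta8(1-a^2),\qquad R(v,\Sigma_\omega)\ge\frac\theta8a^2.$$

Let $P_0$ be the law of the sample under $\Sigma_0$, and let $P_1$ be the uniform mixture of its laws under the $\Sigma_\omega$. Viewing $a^2$ as a randomized test shows that the minimax risk is at least $\frac\theta{16}(1-\mathrm{TV}(P_0,P_1))$.

**3. The second moment.** A sample from $\mathcal N(0,\Sigma_*)$ can be generated from a sample from $\mathcal N(0,S_*)$ without knowing $*$. So it suffices to bound the chi-squared divergence for the latter samples. The Gaussian integral for rank-one spikes gives
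$$1+\chi^2=\mathbb E_{\omega,\omega'}(1-\theta^2\rho^2)^{-n/2},\qquad\rho=x_\omega^\top S_0^{-1}x_{\omega'},$$
where $\omega,\omega'$ are independent and uniform.

Let $j\sim\mathrm{Bin}(k,1/q)$ count the coordinates on which they agree. By (6), $|\rho|\le2j/k+C/q$. For large $p$ this gives $\theta^2\rho^2\le1/2$ and $\rho^2\le8j/k+2C^2/q^2$. Using $(1-x)^{-1/2}\le e^x$ on $[0,1/2]$ and $n\theta^2\le(k\log q)/16$,
$$1+\chi^2\le e^{C^2k(\log q)/(8q^2)}\,\mathbb Eq^{j/2}\le\exp\Big(\frac{C^2k\log q}{8q^2}+\frac k{\sqrt q}\Big).$$
The right side tends to $1$ as $p\to\infty$, uniformly in $n$. Hence $\mathrm{TV}(P_0,P_1)\le1/2$ for large $p$, and the minimax risk is at least $\theta/32$. ∎
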